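# Recovering a Client's Records from Its Cross-Cumulant Matrix: A Sharp Threshold and a Lattice Attack on High-Precision Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In cumulant-based federated causal discovery, a client withholds its records and sends the matrix of their pairwise third-order cumulants. We ask when this matrix is merely another encoding of the records. For $n\ge2$ real-valued records of $d\ge3$ variables, we show that it determines almost every dataset, up to the order of the records and a common shift, exactly when $n\le d$ and $n\notin\{2,4\}$. We then give a deterministic polynomial-time attack for the whole range $5\le n\le d$. It assumes that the data have a bounded range and density, and are stored in fixed point with a large polynomial number of bits. It recovers the centered records exactly, with high probability, if the message carries $\min\{3,d/(d-n+1)\}$ times as many bits plus a polynomial margin. Under the same assumptions, the covariance matrix and one third cumulant also suffice. As the precision grows, no method can recover all the records once $n\ge3d+2$.

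## Introduction

Federated causal discovery learns a causal graph from data that stay with their owners. FedISHC (Chen et al. 2025) does this for linear non-Gaussian models, even when clients hold different variables. Each client sends its sample size and a $d\times d$ matrix of third-order cumulants. The case for its privacy is that statistics travel and records do not. Third-order statistics, however, differ from the covariance in a way that matters here. The covariance is unchanged when the centered records are mixed by a rotation. Third-order statistics generally change, and the rigidity that orients causal edges may also single out individuals.

Existing reconstruction results do not settle the matter. Linear attacks assume that all columns of the database but one are known (Kasiviswanathan, Rudelson, and Smith 2013). Wang, Lee, and Lei (2023) decompose an estimate of a full third-order tensor, whereas FedISHC releases only the entries with a repeated index. Shen et al. (2026) interpolate a cubic form from values of its gradient. That approach, like linearization (Johnston, Lovitz, and Vijayaraghavan 2023), needs $d$ of order $n^2$ in our problem. General identifiability criteria (Massarenti and Mella 2024; Cruickshank et al. 2023) supply no efficient algorithm.

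Lattice attacks are the closest algorithmic precedent. Nguyen and Stern (1999) recover hidden binary vectors by first finding the lattice they span; see also Notarnicola and Wiese (2021). Their second stage takes exponential time. Coron and Gini (2020) make it polynomial, again with dimension of order $n^2$, and Li et al. (2024) apply these attacks to federated gradients.

We show that the cross-cumulant matrix gives up the records as soon as $d\ge n$, and that for high-precision data this can be done efficiently. The key observation is that, once the lattice spanned by the records is known, a single third cumulant is a knapsack equation whose small solution encodes all the records. We solve it in the manner of Lagarias and Odlyzko (1985) and Frieze (1986). Zadik et al. (2022) and Diakonikolas and Kane (2022) used lattice reduction in a similar spirit for other noiseless inference problems.

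Our contributions are: 1) the exact sample-size threshold for identifying generic real records, including two exceptional sizes; 2) a polynomial-time attack on high-precision fixed-point data that reaches this threshold, lowering the required number of variables from order $n^2$ to $n$; and 3) an extension to covariance-based messages, with a counting bound showing that the range of the attack is optimal within a factor of about three. Proofs are in the Appendix.

## Preliminary

### Cross-Cumulant Matrix

Consider one client, whose records are the rows of $X\in\mathbb R^{n\times d}$. Put $r=n-1$, and let $\mathbb H\subset\mathbb R^n$ be the $r$-dimensional space of vectors with zero sum. Subtracting the mean record gives a matrix $Y$ with columns $y_1,\dots,y_d\in\mathbb H$. The client sends the empirical cumulants $C_{1,2}(x_i,x_j)$, that is,

$$M=\frac1nF(Y),\qquad F(Y)_{ij}=\sum_{t=1}^nY_{ti}Y_{tj}^2. \tag{1}$$

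For $n\ge3$, the unbiased estimator differs by a known factor. We write $F_{[r]}$ for the leading $r\times r$ block of $F$.

### Lattice Reduction

We use two polynomial-time algorithms for a rational lattice $L$ of rank $m$.

- **LLL** (Lenstra, Lenstra, and Lovász 1982) returns a basis $w_1,\dots,w_m$ with $\prod_i\|w_i\|\le2^{m(m-1)/4}\det L$. If $L$ contains $k$ independent vectors of norm at most $s$, then $w_1,\dots,w_k$ have norm at most $2^{(m-1)/2}s$.
- **Nearest plane** (Babai 1986) returns a point of $L$ whose distance to a given target is at most $2^{m/2}$ times the least possible.

### Problem Definition and Assumption

The server sees the client's matrix and $n$, and has no other knowledge of the records. Since $M$ ignores the mean and the order of the records, the most that can be learned is the unordered list of rows of $Y$.

**Definition 1.** *A matrix $Y\in\mathbb H^d$ is determined if every $Y'\in\mathbb H^d$ with $F(Y')=F(Y)$ is a row permutation of $Y$.*

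"Almost every" refers to Lebesgue measure on $\mathbb H^d$. For fixed-point data we use the following model.

**Assumption 1.** *The matrix $X$ takes values in $[-1,1]^{n\times d}$ and has a joint density bounded by $\kappa\ge1$. With $R=2^b$, the client stores $Z=\lfloor RX\rfloor$, and $M$ is the matrix (1) of the stored records $Z/R$. The server receives a rational matrix $\tilde M$ within $2^{-p}$ of $M$ in every entry.*

The density condition covers independent records from a linear non-Gaussian acyclic model (Shimizu et al. 2006) with noise densities at most $\kappa_0$, even if the client sees only some variables. Given the other noise terms, the client's variables are a unit triangular transform of their own noise terms plus a shift. A record therefore has density at most $\kappa_0^d$. Conditioning on a range $[-a,a]$ that contains all entries with probability at least $1/2$, and rescaling, gives a joint density at most $2(\kappa_0a)^{nd}$.

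## Record Identification Criterion

### Identification of Real-Valued Records

Let $\phi(y)=\sum_ty_t^3$ on $\mathbb H$. Then $F(Y)_{ij}=\frac13y_i^\top\nabla\phi(y_j)$, so every linear symmetry of $\phi$ preserves the message. Take four records as an example. There,

$$\phi(y)=-3(y_1+y_2)(y_1+y_3)(y_2+y_3), \tag{2}$$

where the subscripts denote coordinates of $y$. The three factors can be rescaled by any numbers with product one. Thus four generic records are never determined, however many variables are measured. Apart from this case and $n=2$, only the number of variables matters.

**Theorem 1.** *Let $n\ge2$ and $d\ge3$.*

1. *If $n\le d$ and $n\notin\{2,4\}$, almost every $Y$ is determined.*
2. *If $n=d+1\ge5$, almost every $Y$ shares its message with only finitely many matrices, but a nonempty open set of matrices is not determined.*
3. *If $n\ge d+2$ or $n\in\{2,4\}$, almost every $Y$ shares its message with infinitely many matrices.*

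### Identification through a Cubic Form

The columns of $F(Y)$ lie in the row space $U$ of $Y$. When $\det F_{[r]}\ne0$ they span it, so the server knows $U$. Let the rows of $V\in\mathbb R^{r\times d}$ be a basis of $U$, and let $u_1,\dots,u_d$ be the columns of $V$. Then $Y=CV$ for an unknown matrix $C$, whose rows $c_1,\dots,c_n$ span $\mathbb R^r$ and sum to zero. Define

$$T(\xi)=\sum_{t=1}^n(c_t^\top\xi)^3,\qquad\text{so that}\qquad F_{ij}=\tfrac13u_i^\top\nabla T(u_j),\quad F_{jj}=T(u_j). \tag{3}$$

It is enough to find $T$.

**Lemma 2.** *Let $n=r+1\ge5$, and let $c_1,\dots,c_n$ span $\mathbb R^r$ and sum to zero. Then $T$ determines these vectors, up to order, among all such families. They can be computed by linear algebra, diagonalization and real cube roots. If they are integer vectors, this takes deterministic polynomial time.*

Uniqueness here is a case of Kruskal's theorem (Kruskal 1977), and algebraic algorithms in this range are known (Domanov and De Lathauwer 2014). We include a direct proof by apolarity. When $d$ is large, the equations (3) determine $T$ linearly.

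**Theorem 3.** *Let $n\ge5$, $d\ge n(n+1)/6$ and $(n,d)\ne(6,7)$. For almost every $Y$, the rows of $Y$ can be computed from the exact matrix $M$ by solving linear systems of polynomial size and applying Lemma 2.*

Between $d=n$ and $d\approx n^2/6$, the records are determined but this linear system is not. The next section handles that range for high-precision data.

## Lattice Reconstruction Method

Suppose that Assumption 1 holds and $5\le n\le d$. From now on, $Y$ denotes $n$ times the centered version of $Z$. Both $Y$ and $F=F(Y)=n^4R^3M$ are then integer matrices. For a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $c$, set

$$h=\big\lceil c\,d^4+d\log_2b+\log_2(\kappa/\delta)\big\rceil,\qquad \rho=\min\Big\{3,\frac d{d-n+1}\Big\}.$$

### Step 1: Record Lattice Estimation

The differences between stored records belong to the lattice $\Lambda=U\cap\mathbb Z^d$. A rounded message reveals $U$ only approximately. We therefore reduce $\mathbb Z^d$ under a norm that heavily penalizes distance from the estimate of $U$. The first $r$ vectors returned form a basis $V$ of $\Lambda$. They need not be close to any record.

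### Step 2: Cubic Form Recovery

In this basis, $C$ is an integer matrix with entries at most $2^{3h}$. This bound depends on $b$ only through $\log b$, while the entries of $V$ have about $b$ bits. Hence $T(u_1)=F_{11}$ is a linear equation with very large known coefficients, namely the cubic monomials in $u_1$. Its unknowns, the coefficients of $T$, are comparatively small integers. One nearest-plane computation finds them.

### Step 3: Record Recovery

Lemma 2 turns $T$ into $C$, and $Y=CV$.

> **Algorithm 1: Lattice reconstruction**
>
> **Input:** $\tilde M,n,b,h$. **Output:** the centered stored records.
>
> 1. Set $\tilde F=n^4R^3\tilde M$. If $\rho=3$, round its entries to the nearest integers.
> 2. Let $\tilde\Pi$ be the orthogonal projector onto the complement of the span of the first $r$ columns of $\tilde F$. Set $W=2^{2h+\lceil bd/(d-r)\rceil}$.
> 3. Apply LLL to $\mathbb Z^d$ with squared norm $\|v\|^2+W^2\|\tilde\Pi v\|^2$. Let $V$ have the first $r$ output vectors as rows, and let $u_1$ be its first column.
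> 4. Form the lattice of points $(f,f(u_1)/R^2)$, where $f$ ranges over the coefficient vectors of integer cubic forms in $r$ variables. Apply nearest plane with target $(0,\tilde F_{11}/R^2)$, and call the resulting form $\hat T$.
> 5. Decompose $\hat T$ by Lemma 2 to obtain $C$. Return $CV/(nR)$.

**Theorem 4.** *Suppose that Assumption 1 holds, $5\le n\le d$, and*

$$b\ge25d^4h,\qquad p\ge\rho b+4dh. \tag{4}$$

*With probability at least $1-\delta$, Algorithm 1 returns the centered rows of $Z/R$ exactly, up to order. It is deterministic and runs in time polynomial in $d$, $b$ and the length of the message.*

The rounding errors may be adversarial. If $n\le d/2+1$, it suffices that the message have about twice as many bits as the data. If $n=o(d)$, the factor $\rho$ tends to one.

## Privacy and Cost Analysis

### Privacy Analysis

Algorithm 1 uses the message only to locate $U$ and to read one diagonal entry. The attack therefore applies to other messages.

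**Corollary 5.** *Under the hypotheses of Theorem 4, the same recovery guarantee holds if the server instead receives the empirical covariance matrix and the third cumulant of the first variable, each entry accurate to $2^{-p}$.*

For real-valued records, these statistics generically leave a continuum of candidates, because rotations of $\mathbb H$ preserve the covariance. The recovery in Corollary 5 is thus an arithmetic effect. With the covariance alone, Step 1 leads to the problem of finding $C$ from $C^\top C$. This is a lattice isomorphism problem of the kind used in cryptography (Ducas and van Woerden 2022). At high precision, one third cumulant lets us bypass it.

Since arithmetic can reveal more than real geometry, Theorem 1 is not a converse for fixed-point data. The following bound is.

**Proposition 6.** *Under Assumption 1, let $n\ge3d+2$. Any procedure given the exact matrix $M$ recovers all centered stored records with probability at most $c_{n,d}\,\kappa\,2^{-b}$, where $c_{n,d}$ depends only on $n$ and $d$.*

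This rules out exact recovery of the whole dataset. It does not protect individual records.

In practice, FedISHC sends $N$ matrices per client so that the server can run its tests. Chen et al. (2025) do not specify how these are formed. If they come from disjoint folds of known sizes, our results apply fold by fold, and up to $Nd$ records can be exposed, each relative to its fold mean. Their experiments include clients with 100 records and up to 50 variables. A single matrix from such a client is outside our range. With 50 variables and seven folds of 14 or 15 records, every fold falls under Theorem 3. We do not analyze overlapping resamples, or secure aggregation that hides the individual matrices.

### Computational Cost

Algorithm 1 uses one lattice reduction in dimension $d$ and one in dimension $\binom{n+1}3$. The first condition in (4) holds once $b$ exceeds a constant multiple of $d^8+d^4\log(\kappa/\delta)$. This is far above the precision of practical data, so Theorem 4 is a statement about computational complexity. Theorems 1 and 3 concern exact real arithmetic. We report no experiments.

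## Conclusion

A client with at most as many records as variables generically discloses its centered records through its cross-cumulant matrix, unless it has two or four of them. For $n\ge5$ and sufficiently precise fixed-point data and messages, the records can be decoded in polynomial time. Two questions remain open. One is whether an efficient attack reaches $n=d$ at ordinary precision. The other is where the threshold for fixed-point data lies between $d$ and $3d+1$.

## Appendix

### A. Proof of Lemma 2

Let $\mathcal S_k$ be the space of forms of degree $k$ in $z_1,\dots,z_r$. The coefficients of $T$ give the linear functional $\ell(g)=\sum_tg(c_t)$ on $\mathcal S_3$. We can therefore compute

$$J=\{q\in\mathcal S_2:\ell(z_iq)=0\text{ for all }i\}=\Big\{q:\sum_tq(c_t)c_t=0\Big\}.$$

Up to scale, $\sum_tc_t=0$ is the only linear relation among the $c_t$. So $J$ consists of the quadrics that take a common value at all $c_t$. Let $I\subset J$ consist of those whose common value is zero.

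We first compute $I$. Let $I'$ be the span of all entries of all tuples $(q_1,\dots,q_r)\in J^r$ with $\sum_iz_iq_i=0$. Evaluating such an identity at $c_t$ shows that the vector of common values of the $q_i$ is orthogonal to every $c_t$. It is therefore zero, and $I'\subset I$.

Both spaces are independent of the choice of linear coordinates. For the converse, we may thus take $c_t=e_t$ for $t\le r$ and $c_n=-\mathbf1$. Then $I$ is spanned by the forms $z_iz_j-z_iz_k$ with $i,j,k$ distinct. Since $r\ge4$, there is a fourth index $l$, and

$$z_l(z_iz_j-z_iz_k)-z_i(z_lz_j-z_lz_k)=0.$$

Hence $I'=I$.

Next, evaluation at $c_1,\dots,c_n$ identifies both $\mathcal S_2/I$ and $\mathcal S_3/\mathcal S_1I$ with $\mathbb R^n$. It is surjective in both degrees, as the monomials $z_t^2,z_1z_2$ and $z_t^3,z_1z_2z_3$ show. It is injective on $\mathcal S_2/I$ by definition. Modulo $\mathcal S_1I$, all cubic monomials other than pure cubes are congruent to one another. So the second quotient has dimension at most $r+1$, and evaluation is injective there too.

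Under these identifications, multiplication by a linear form $\alpha$ is the map $m_\alpha=\operatorname{diag}(\alpha(c_t))$ between the quotients. Choose $\alpha$ with $m_\alpha$ invertible, and $\alpha'$ such that $m_\alpha^{-1}m_{\alpha'}$ has distinct eigenvalues. The $c_t$ are nonzero and pairwise nonproportional, so suitable choices occur among the forms $\sum_is^{i-1}z_i$ with $s=1,\dots,n^3$.

On the $t$-th eigenvector, $m_\alpha^{-1}m_{z_i}$ has eigenvalue $c_{ti}/\alpha(c_t)$. This gives each $c_t$ up to a scalar. The cubes $(c_t^\top\xi)^3$ are linearly independent, because evaluation on $\mathcal S_3$ is surjective. A linear system therefore gives the cubes of the scalars, and real cube roots give the scalars.

The procedure uses only $T$, which proves uniqueness. For integer $c_t$, all eigenvalues and cube roots are rational and have polynomial bit length. ∎

### B. Proofs of Theorems 1 and 3

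**Lemma 7.** *Let $r\ge2$, $r\ne3$, and let $Y_0\in\mathbb H^r$ have columns $e_j-e_n$. Then $F(Y_0)$ is nonsingular, and so is the derivative of $F:\mathbb H^r\to\mathbb R^{r\times r}$ at $Y_0$.*

*Proof.* We have $F(Y_0)=I-\mathbf1\mathbf1^\top$, which is nonsingular. Perturb the first $r$ rows by a matrix $E$ with column sums $s_j$. The last row then changes by $-(s_1,\dots,s_r)$, and the derivative of $F_{ij}$ is

$$E_{ji}+2\delta_{ij}E_{jj}-s_i-2s_j.$$

If all these vanish, then $E_{ii}=s_i$ and $E_{ji}=s_i+2s_j$ for $j\ne i$. Summing over $j$ gives $(r-3)s_i+2\sigma=0$, where $\sigma=\sum_js_j$. Summing over $i$ gives $(3r-3)\sigma=0$. Thus all $s_i$ vanish and $E=0$. ∎

For such $r$, the map $F$ is a local diffeomorphism almost everywhere on $\mathbb H^r$, so preimages of null sets are null. By Sard's theorem, $F(Y)$ is a regular value for almost every $Y\in\mathbb H^r$. Its fiber is then a discrete real algebraic set, hence finite.

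**Proof of Theorem 1, part 1.** Fix the first $r$ columns $Y_1$ of $Y$ so that $F(Y_1)$ is nonsingular and has a finite fiber. Suppose that $F(Y')=F(Y)$, and let $Y_1'$ be the first $r$ columns of $Y'$. The columns of $Y_1$ and of $Y'_1$ are bases of $\mathbb H$. So $Y_1'=GY_1$ for some $G\in GL(\mathbb H)$, which belongs to a finite set depending only on $Y_1$.

The row spaces of $Y$ and $Y'$ both equal the column space of $F(Y)$. The two matrices therefore have the same kernel, which gives $Y'=GY$.

Since $d\ge r+1$, we can compare the entries in position $(r+1,r+1)$ to get $\phi(Gy_{r+1})=\phi(y_{r+1})$. For each of the finitely many $G$ with $\phi\circ G\ne\phi$, this confines $y_{r+1}$ to a null set. By Fubini's theorem, for almost every $Y$ we must have $\phi\circ G=\phi$.

If $n\ge5$, Lemma 2 shows that $G$ permutes the coordinates. If $n=3$, then $\phi$ is three times the product of the coordinates. So $G$ permutes them up to scalars with product one. The zero-sum condition makes the scalars equal, and hence equal to one.

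**Part 2.** Here $d=r\ge4$, and finiteness was shown above. Let $Y(a)\in\mathbb H^r$ have first $r$ rows $(a-1)I+\mathbf1\mathbf1^\top$. The diagonal entries of $F(Y(a))$ are $g(a)$ and the others are $g(a)-k(a)$, where

$$g(a)=a^3+r-1-(a+r-1)^3,\qquad k(a)=(a+1)(a-1)^2.$$

Since $g(1)\ne0$, the ratio $k/g$ has a strict local extremum at $a=1$. Also $Y(a)/a\to Y_0$ as $a\to\infty$, so the derivative of $F$ is nonsingular at $Y(a)$ for all but finitely many $a$. We can therefore choose $a<1<a'$ near $1$ with equal values of $k/g$ and a nonsingular derivative at $Y(a')$.

The matrix $Y'=(g(a)/g(a'))^{1/3}Y(a')$ has the same message as $Y(a)$. It is not a row permutation of $Y(a)$: in its nonconstant rows, the ratio of the exceptional entry to the others is $a'$ rather than $a$. By the inverse function theorem at $Y'$, every matrix near $Y(a)$ shares its message with one near $Y'$, and so is not determined.

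**Part 3.** If $n\ge d+2$, then $\dim\mathbb H^d=rd>d^2$. The derivative of $F$ has its maximal rank on an open set of full measure. On that set, the constant rank theorem gives fibers of positive dimension. If $n=2$, then $F=0$. If $n=4$, use the symmetries of (2). ∎

**Proof of Theorem 3.** The hypotheses imply $d\ge n$. By Lemma 7, $\det F_{[r]}\ne0$ for almost every $Y$, so we can compute $V$. Since the $u_i$ span $\mathbb R^r$, the equations (3) give $\nabla T(u_j)$ for every $j$.

By the theorem of Alexander and Hirschowitz (1995), the cubic forms in $r$ variables whose gradients vanish at $d$ general points form a space of dimension $\max\{0,\binom{r+2}3-rd\}$, except when $(r,d)=(5,7)$. Under our hypotheses this dimension is zero. The $u_j$ are the images of the $y_j$ under a linear isomorphism, so the conclusion applies to them for almost every $Y$. Hence $T$ is the unique solution of a linear system, and Lemma 2 gives $C$. ∎

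### C. Two Counting Lemmas

**Lemma 8.** *Let $f$ be a nonzero integer form of degree $k$, and let $\theta\ge1/R$. Among the integer points with all coordinates in $[-2R,2R]$, the fraction with $|f|<(\theta R)^k$ is at most $k\theta$.*

*Proof.* We use induction on the number of variables. A nonzero integer constant has absolute value at least one. Otherwise, let $f$ have degree $k_1$ in the first variable. Its leading coefficient is a nonzero integer form of degree $k-k_1$ in the remaining variables. Outside a fraction $(k-k_1)\theta$ of their values, this coefficient has absolute value at least $(\theta R)^{k-k_1}$.

Fix such values. Then $|f|\ge(\theta R)^k$ unless the first variable is within $\theta R$ of one of the $k_1$ complex roots. Each root excludes a fraction at most $(2\theta R+1)/(4R+1)\le\theta$. ∎

The next lemma is a crude form of the lattice counts of Schmidt (1968).

**Lemma 9.** *Let $r\le m\le d$, $r<d$, $S\ge1$ and $\Delta>0$. Consider the rank-$m$ lattices $L\subset\mathbb Z^d$ with $\det L\le\Delta$ that contain $m$ independent vectors of norm at most $S$. The number of $r$-tuples of vectors of norm at most $S$ that lie together in some such lattice is at most*

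$$2^{O(d^4)}(\log_22S)^d\,S^{mr}\Delta^{d-r}.$$

*Proof.* Put $A=2^{d^2}$. An LLL basis of $L$ satisfies $\|w_i\|\le AS$ and $\prod_i\|w_i\|\le A\det L$. By Cramer's rule and Hadamard's inequality, a vector of $L$ of norm at most $S$ has $i$-th coordinate at most $AS/\|w_i\|$ in absolute value. So there are at most $(3AS)^m/\prod_i\|w_i\|$ such vectors.

Group the bases by the integers $k_i\ge0$ with $2^{k_i}\le\|w_i\|<2^{k_i+1}$. There are at most $(d^2+1+\log_2S)^m$ groups. Write $\pi=\prod_i2^{k_i}\le A\Delta$. A group contains at most $5^{md}\pi^d$ bases, so it contributes at most $5^{md}(3AS)^{mr}\pi^{d-r}$ tuples. Summing over the groups proves the bound. ∎

### D. Proof of Theorem 4

Write

$$\Gamma=2^h,\qquad S=2^{d+1}dR,\qquad \omega=R^{d/(d-r)},\qquad Q=\Gamma^{8d}.$$

Since $h\ge cd^4$, any factor $2^{O(d^4)}$ below is at most $\Gamma$ when $c$ is large enough.

Let $D\in\mathbb Z^{r\times d}$ have rows $Z_t-Z_n$, and let $\zeta$ be its first column. Its entries lie in $[-2R,2R]$. We have $Y=PD$, where $P=n\binom{I_r}{0}-\mathbf1\mathbf1^\top$ is an integer matrix that maps $\mathbb R^r$ isomorphically onto $\mathbb H$. In particular, $U$ is the row space of $D$. Summing over the possible values of $Z_n$ gives, for every fixed $D_0$,

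$$\Pr(D=D_0)\le(2R+1)^d\kappa R^{-nd}\le3^d\kappa R^{-rd}. \tag{5}$$

Call $D$ *good* if the following hold.

- **(a)** $|\det F_{[r]}|\ge(R/\Gamma)^{3r}$. In particular, $D$ has rank $r$.
- **(b)** $\det\Lambda\ge R^r/\Gamma$.
- **(c)** Every $v\in\mathbb Z^d\setminus U$ with $\|v\|\le S$ has $\operatorname{dist}(v,U)>R/(\omega\Gamma)$.
- **(d)** Every nonzero integer cubic form $g$ in $r$ variables, with coefficients at most $Q$ in absolute value, has $|g(\zeta)|>QR^2$.

**The matrix $D$ is good with probability at least $1-\delta$.** There are at most $(5R)^{rd}$ possible matrices. We count the exceptions to each condition.

For (a), $\det F_{[r]}$ is an integer form of degree $3r$ in $D$, and it is nonzero by Lemma 7. By Lemma 8, the exceptions form a fraction at most $3r/\Gamma$.

Suppose that (a) holds and (b) fails. Lemma 9, with $m=r$ and $\Delta=R^r/\Gamma$, bounds the number of such matrices by $2^{O(d^4)}b^dR^{rd}/\Gamma$.

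Suppose that (a) holds and (c) fails at $v$. The rows of $D$ and $v$ generate a lattice of rank $r+1$ with determinant at most $\Delta=S^rR/(\omega\Gamma)$. Since $(R/\omega)^{d-r}=R^{-r}$, Lemma 9 gives the bound

$$2^{O(d^4)}b^d\,R^{r(r+1)}R^{r(d-r)}R^{-r}/\Gamma=2^{O(d^4)}b^dR^{rd}/\Gamma.$$

For (d), there are at most $(3Q)^{d^3}$ forms. Apply Lemma 8 to each with $\theta=(2Q/R)^{1/3}$. The exceptions form a fraction at most $3\theta(3Q)^{d^3}$, which is at most $1/\Gamma$ because $b\ge25d^4h$.

By (5), the probability that $D$ is not good is at most $2^{O(d^4)}b^d\kappa/\Gamma\le\delta$. Assume from now on that $D$ is good.

**Accuracy of $\tilde F$.** If $\rho=3$, the error in each entry before rounding is at most $n^4\Gamma^{-4d}<1/2$, so line 1 recovers $F$ exactly. Otherwise $2^{-p}\le1/(\omega\Gamma^{4d})$. In both cases,

$$\max_{i,j}|\tilde F_{ij}-F_{ij}|\le\frac{n^4R^3}{\omega\Gamma^{4d}}\le R^2. \tag{6}$$

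**Step 1 returns a basis of $\Lambda$.** Let $\Phi$ and $\tilde\Phi$ consist of the first $r$ columns of $F$ and $\tilde F$. The entries of $F$ are at most $8n^4R^3$ in absolute value, so (a) gives

$$\sigma_{\min}(\Phi)\ge\sigma_{\min}(F_{[r]})\ge\frac{(R/\Gamma)^{3r}}{(8d^5R^3)^{r-1}}\ge R^3\Gamma^{-3r-1}.$$

Together with (6) and $\omega\Gamma^2\le W\le2\omega\Gamma^2$, this yields

$$\frac{\|\tilde\Phi-\Phi\|}{\sigma_{\min}(\Phi)}\le\frac1{\omega\Gamma^3}\le\frac1W.$$

Thus $\tilde\Phi$ has rank $r$. A unit vector of $U$ has the form $\Phi x$ with $\|x\|\le1/\sigma_{\min}(\Phi)$, so it lies within $1/W$ of the column space of $\tilde\Phi$. The two spaces have equal dimension. Hence the projector $\Pi$ onto $U^\perp$ satisfies $\|\Pi-\tilde\Pi\|\le1/W$.

In the norm of line 3, the rows of $D$ have length at most $\sqrt2\cdot2\sqrt d\,R\le2dR$. The first $r$ vectors $v_i$ returned by LLL therefore have length at most $S$ in that norm. Consequently, $\|v_i\|\le S$ and

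$$\operatorname{dist}(v_i,U)\le\|\tilde\Pi v_i\|+\frac{\|v_i\|}W\le\frac{2S}W\le\frac R{\omega\Gamma}.$$

By (c), they lie in $U$. They are part of a basis of $\mathbb Z^d$, so they form a basis of $\Lambda$.

**Step 2 returns $T$.** Write $D=GV$ with $G$ a nonsingular integer matrix. Cramer's rule, Hadamard's inequality and (b) bound the entries of $G$ by $S^r/\det\Lambda\le\Gamma^2$. So $C=PG$ has entries at most $\Gamma^3$, and $T$ has integer coefficients at most $\Gamma^{10}$.

The lattice in line 4 has rank $m\le d^3$. By (3) and (6), the point belonging to $T$ is within $\sqrt m\,\Gamma^{10}+1$ of the target. Put $f=\hat T-T$. The nearest-plane guarantee and the triangle inequality bound both the coefficients of $f$ and $|f(u_1)|/R^2$ by

$$(2^{m/2}+1)(\sqrt m\,\Gamma^{10}+1)\le\Gamma^{11}.$$

The basis $V$ depends on the data and on the rounding errors, so we return to the coordinates of $D$. Define the integer form $g(\xi)=f(\operatorname{adj}(G)\xi)$. Since $\zeta=Gu_1$, we have $g(\zeta)=(\det G)^3f(u_1)$.

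Both $|\det G|$ and the absolute row sums of $\operatorname{adj}(G)$ are at most $\Gamma^{2r+1}$. Hence $g$ has coefficients at most $\Gamma^{6r+15}\le Q$, where we used $d\ge5$. Likewise $|g(\zeta)|\le\Gamma^{6r+14}R^2\le QR^2$. By (d), $g=0$. Since $G$ is nonsingular, $f=0$ and $\hat T=T$.

**Step 3 returns the records.** The rows of $C=PG$ span $\mathbb R^r$ and sum to zero. Lemma 2 recovers them up to order, and $CV=Y$.

All matrices involved have polynomial size and bit length. If $D$ is not good, the algorithm is stopped at the same polynomial time bound. ∎

### E. Proofs of Corollary 5 and Proposition 6

**Proof of Corollary 5.** Let $\Sigma$ be the covariance matrix of the stored records, normalized by $1/n$. Everywhere except in the target of line 4, replace $F$ by

$$n^4R^3\Sigma=nR\,Y^\top Y.$$

This is an integer matrix with columns in $U$. It obeys the same bounds on entries and errors as $F$. The leading $r\times r$ minor of $Y^\top Y$ is a nonzero integer form of degree $2r$ in $D$. By Lemma 8, condition (a) holds for the new matrix outside a fraction $2r/\Gamma$ of the possible $D$. The given third cumulant supplies $\tilde F_{11}$, and the rest of the proof is unchanged. ∎

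**Proof of Proposition 6.** The integer matrix $F$ takes at most $(17n^4R^3)^{d^2}$ values. For each value, a deterministic procedure outputs one unordered list of centered records, which matches at most $n!$ matrices $D$. The bound (5) holds for all $n$ and $d$, so the success probability is at most

$$n!\,3^d(17n^4)^{d^2}\,\kappa\,R^{3d^2-rd}.$$

The exponent of $R$ is at most $-1$ because $r\ge3d+1$. For a randomized procedure, average over its internal randomness. ∎
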